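# The Exact Trade-off between Accuracy and Attribute Obfuscation Is a Taut String

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation that is useful for predicting a target may have to leak a sensitive attribute. Zhao, Chi, Tian and Gordon bounded this trade-off, and later work determined it for one loss and one measure of leakage at a time. We determine it for all losses and all adversaries at once, for a binary target and a binary attribute. Given any requirement on the ROC curve of the target, we prove a lower bound on the leakage of every representation that meets it. The bound is read off the shortest path through a family of intervals. If the input determines the attribute or the target, a single representation attains the bound. It simultaneously minimizes the inference advantage, the mutual information and every $f$-divergence between the groups. If the input determines neither, such a representation need not exist. We also find the exact worst-case advantage that an encoder with access to the attribute must concede to serve all misclassification costs with one release.

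## 1 Introduction

A data owner releases a representation $Z$ of a record $X$. A vendor uses $Z$ to predict a target $Y$, and an adversary uses it to infer an attribute $A$. Zhao, Chi, Tian and Gordon [1] proved that every classifier built on $Z$ satisfies

$$\mathrm{Acc}_0+\mathrm{Acc}_1\le 2-\tfrac13 D_{\rm JS}(\mathcal D_0^Y,\mathcal D_1^Y)+\mathrm{Adv}(Z).\tag{1}$$

Here $\mathrm{Acc}_a$ and $\mathcal D_a^Y$ are the accuracy and the label distribution in group $A=a$, and $\mathrm{Adv}(Z)$ is the advantage of the best adversary.

This bound has since been sharpened. The Jensen–Shannon term can be replaced by the difference of the base rates [2]. The exact frontier is known for a single classifier [3, 4]. For a single concave loss it can be computed by a concave minimization program [5].

Each of these results fixes the vendor's loss and the measure of leakage in advance. A released representation, however, may be thresholded at many operating points, and attacked by adversaries whose priors and costs are unknown. This leaves a broader question:

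> *Which pairs of ROC curves, one for the vendor and one for the adversary, can a single representation guarantee? Is one representation best against every adversary?*

**Our Contributions** We give a lower bound on leakage that holds for every distribution and every requirement on the vendor's ROC curve. We show that it is attained, against all adversaries at once, in two settings (Theorem 3.1):

- The encoder sees $A$, and the labels are arbitrarily noisy.
- The encoder need not see $A$, and the labels are a function of $X$.

Our bound is a supremum of sums. Its one-term case already gives the single-classifier frontier and implies (1), and the full bound can exceed that frontier by an unbounded factor. Outside the two settings, a least-leaking representation can fail to exist (Proposition 4.2).

We then compare one shared release with releases tailored to each cost. Sharing is free when labels are noiseless (Theorem 3.2). With noisy labels and access to $A$, we determine its worst-case price exactly (Theorem 3.3).

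## 2 Preliminaries

**Problem Setup** As in [1], $X$ takes values in $\mathbb R^d$, the variables $Y$ and $A$ are binary, and the adversary sees only $Z$. A *representation* is $Z=f(X,\xi)$, where $\xi$ is independent randomness. A *test* is a measurable $[0,1]$-valued function $h$ of $Z$ or of $X$, read as a probability of acceptance. A test on $Z$ induces the test $\mathbb E[h(Z)\mid X]$ on $X$, which has the same values of $\mathbb Eh$, $\mathbb E[hY]$ and $\mathbb E[hA]$. We say that $X$ *determines* a variable if that variable is almost surely a function of $X$.

**Notation** Let $\pi_a=\Pr(A=a)\in(0,1)$, $\kappa=\pi_0\pi_1$ and $p=\Pr(Y=1)$. Write $\eta_Z=\Pr(Y=1\mid Z)$ and $\alpha_Z=\Pr(A=1\mid Z)$. A test has *rate* $\mathbb Eh$, *gain* $\mathbb E[hY]$, and

$$\mathrm{gap}(h)=\mathbb E[h\mid A=1]-\mathbb E[h\mid A=0]=\mathbb E[h(A-\pi_1)]/\kappa .$$

The advantage is $\mathrm{Adv}(Z)=\max_h|\mathrm{gap}(h)|$, over tests on $Z$. The vendor's risk at cost $c\in[0,1]$ is

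$$R_c(Z)=\min_h\mathbb E\big[c\,h(1-Y)+(1-c)(1-h)Y\big].$$

**Definition 2.1 (Gain curve and leakage profile).** For $r,t\in[0,1]$, with maxima over tests on $Z$, let

$$G_Z(r)=\max_{\mathbb Eh=r}\mathbb E[hY],\qquad L_Z(t)=\max_h\mathbb E[h(A-t)]=\mathbb E(\alpha_Z-t)_+ .$$

The gain curve is the vendor's ROC curve after a linear change of coordinates. The leakage profile describes the adversary's ROC curve through its supporting lines. The next proposition records what they control.

**Proposition 2.1.** Let $Z$ and $Z'$ be representations.

(a) We have $R_c(Z)=(1-c)p-\max_r\{G_Z(r)-cr\}$. If $G_Z\ge G_{Z'}$, then $\mathbb E\phi(\eta_Z)\le\mathbb E\phi(\eta_{Z'})$ for every continuous concave $\phi$.

(b) We have $\mathrm{Adv}(Z)=L_Z(\pi_1)/\kappa$, and the least error in guessing $A$ is $\pi_1-2L_Z(1/2)$. Moreover, $L_Z\le L_{Z'}$ if and only if $\mathbb E\psi(\alpha_Z)\le\mathbb E\psi(\alpha_{Z'})$ for every continuous convex $\psi$.

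Thus a higher gain curve is at least as good for every bounded loss and for cross-entropy. A lower leakage profile is at least as good for $I(A;Z)$ and for every $f$-divergence between the two conditional laws of $Z$.

**Definition 2.2 (Specification).** A specification is any function $G:[0,1]\to\mathbb R$ with $G\le G_X$. A representation *meets* $G$ if $G_Z\ge G$.

The condition $G\le G_X$ says only that the raw data would meet $G$. To require a few operating points, set $G=0$ at all other rates.

## 3 Main Results

We first turn representations into paths and find the best path. We then turn that path back into a representation. Proofs are in the appendix.

### 3.1 From Representations to Paths

Fix a specification $G$. The *gate* at rate $r$ is

$$[\ell(r),u(r)]=\big\{\mathbb E[hA]:\ h\text{ a test on }X,\ \mathbb Eh=r,\ \mathbb E[hY]\ge G(r)\big\}.$$

The tests form a convex weak-$*$ compact set, so each gate is a nonempty compact interval. The gates at $0$ and $1$ are $\{0\}$ and $\{\pi_1\}$. Define

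$$V_G(t)=\sup\sum_{i=1}^k\big[\ell(r_i')-u(r_i)-t(r_i'-r_i)\big],\tag{2}$$

where the supremum is over $k\ge0$ and $0\le r_1<r_1'\le r_2<\dots\le r_k<r_k'\le1$.

A *path* is a nondecreasing 1-Lipschitz function $M$ on $[0,1]$ with $M(0)=0$ and $M(1)=\pi_1$. It is *admissible* if $\ell\le M\le u$. To obtain one, rank the population by the vendor's score and record how much of group 1 lies in the top fraction $r$.

**Lemma 3.1.** If $Z$ meets $G$, then some admissible path satisfies $\int_0^1(M'-t)_+\,dr\le L_Z(t)$ for all $t$. Every admissible path satisfies $\int_0^1(M'-t)_+\,dr\ge V_G(t)$ for all $t$.

The best path could in principle depend on $t$, that is, on the adversary. It does not.

**Lemma 3.2 (Key lemma).** There is a unique admissible path $M^*$ such that $\int_0^1((M^*)'-t)_+\,dr=V_G(t)$ for all $t\in[0,1]$. It is the shortest admissible path.

We call $M^*$ the *taut string*. That taut strings minimize many convex functionals at once is classical [6, 7]. We include a proof because we assume no continuity of the gates.

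### 3.2 The Exact Trade-off between Accuracy and Attribute Obfuscation

**Theorem 3.1.** Let $G$ be a specification.

(a) For every distribution of $(X,Y,A)$, every representation that meets $G$ satisfies $L_Z\ge V_G$.

(b) If $X$ determines $A$, or $X$ determines $Y$, then some representation $Z^*$ meets $G$ and satisfies $L_{Z^*}=V_G$. Hence, for any function $L$ on $[0,1]$,

$$\exists Z:\ G_Z\ge G\ \text{ and }\ L_Z\le L\quad\Longleftrightarrow\quad L\ge V_G .$$

If $X$ determines $A$ and has no atoms, $Z^*$ can be taken to be a deterministic function of $X$.

When $X$ determines $A$, the encoder is explicit. Let $S\in[0,1]$ be the rank of the record within its own group, by decreasing $\eta_X$. Release

$$Z^*=\min\{r:s_A(r)\ge S\},\qquad s_1(r)=\frac{M^*(r)}{\pi_1},\quad s_0(r)=\frac{r-M^*(r)}{\pi_0}.\tag{3}$$

This merges the two ranked groups into one list, in the proportions given by the slope of the string.

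Let $g^-(r)=(\ell(r)-\pi_1r)/\kappa$ and $g^+(r)=(u(r)-\pi_1r)/\kappa$. These are the extreme gaps of tests with rate $r$ and gain at least $G(r)$. Let $H_2$ be the binary entropy.

**Corollary 3.1.** Every representation that meets $G$ satisfies

$$\mathrm{Adv}(Z)\ge\sup\sum_{i=1}^k\big[g^-(r_i')-g^+(r_i)\big],\tag{4}$$

with the supremum as in (2), and also

$$H(A\mid Z)\le\int_0^1H_2\big((M^*)'(r)\big)\,dr,\qquad \min_{\hat A}\Pr(\hat A(Z)\ne A)\le\pi_1-2V_G(\tfrac12).$$

Under the hypothesis of Theorem 3.1(b), $Z^*$ gives equality in all three.

**Remark** Taking $k=1$ in (4), with $r_1=0$ or $r_1'=1$, gives

$$\mathrm{Adv}(Z)\ge\max\{0,\,g^-(r),\,-g^+(r)\}.\tag{5}$$

The right side is the smallest absolute gap of a classifier that meets the requirement at rate $r$. So (5) is the exact single-classifier frontier.

To recover (1), reweight the groups so that $\pi_0=\pi_1=\frac12$. This changes neither the group accuracies nor the advantage. Given a classifier $h$ on $Z$, let $G$ require its gain at its rate. Put $e=2-\mathrm{Acc}_0-\mathrm{Acc}_1$ and $\Delta=\mathbb E[Y\mid A=1]-\mathbb E[Y\mid A=0]$. A test with the same rate as $h$ and at least the same gain has group errors summing to at most $e$. Its gap is therefore within $e$ of $\Delta$, and (5) gives

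$$\mathrm{Acc}_0+\mathrm{Acc}_1\le2-|\Delta|+\mathrm{Adv}(Z).$$

This is the bound of [2]. It implies (1) because $|\Delta|\ge D_{\rm JS}(\mathcal D_0^Y,\mathcal D_1^Y)$ [8].

### 3.3 The Price of One Representation for All Costs

Now fix an advantage $\varepsilon\in[0,1]$ and let

$$R_c^\varepsilon=\min\{R_c(Z):\mathrm{Adv}(Z)\le\varepsilon\}.$$

This benchmark may use a different representation for each cost. With noiseless labels one representation suffices, whether or not the encoder sees $A$.

**Theorem 3.2.** If $X$ determines $Y$, there is a representation $Z$ with $\mathrm{Adv}(Z)\le\varepsilon$ such that $G_Z\ge G_{Z'}$ whenever $\mathrm{Adv}(Z')\le\varepsilon$. In particular, $R_c(Z)=R_c^\varepsilon$ for all $c$.

With label noise this fails, by an amount that we can compute exactly.

**Theorem 3.3.** Fix $\pi_1\in(0,1)$, $\varepsilon\in[0,1]$ and $\delta>0$, and let

$$\Psi(\varepsilon,\delta)=\max_{k=0,1,2,\dots}\Big\{\min(k\varepsilon,1)-\frac{k^2\delta}{\pi_0\pi_1}\Big\}.$$

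For every distribution with this $\pi_1$ in which $X$ determines $A$, some representation satisfies

$$\mathrm{Adv}(Z)\le\Psi(\varepsilon,\delta)\qquad\text{and}\qquad R_c(Z)\le R_c^\varepsilon+\delta\quad\text{for all }c\in[0,1].$$

For every choice of $\pi_1,\varepsilon,\delta$, this statement becomes false if $\Psi(\varepsilon,\delta)$ is replaced by a smaller number.

**Remark** Suppose $0<\varepsilon<1$ and the shared representation must also have advantage at most $\varepsilon$. The condition $\Psi\le\varepsilon$ says that $\delta/\kappa\ge\min\{(k-1)\varepsilon,1-\varepsilon\}/k^2$ for all $k\ge2$. The case $k=2$ binds, so the worst-case excess risk is exactly

$$\tfrac14\,\pi_0\pi_1\min(\varepsilon,1-\varepsilon).$$

Also $\Psi\le\kappa\varepsilon^2/(4\delta)$. Allowing advantage $B\varepsilon$ therefore reduces the excess risk to at most $\kappa\varepsilon/(4B)$.

## 4 Examples

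Our results concern population quantities, so we examine them on exactly solvable examples. We ask two questions.

**Q1** How far can the single-classifier bounds be from the truth?

**Q2** Can the hypothesis of Theorem 3.1(b) be removed?

### 4.1 Alternating Groups (Q1)

Fix $k\ge1$ and $0\le e\le1/k$. Take inputs $x_0,\dots,x_k$ with $\eta_X(x_i)=1-i/k$. Put $x_i$ in group 1 if $i$ is even and in group 0 if $i$ is odd. Conditionally on its group, give $x_i$ probability $e$ if $i\in\{0,k\}$, and $2e$ otherwise. This uses mass $ke$ in each group. Put the rest of each group on one further input with $\eta_X=0$.

**Proposition 4.1.** For this distribution, let $\varepsilon\ge e$ and $\delta\ge0$. If $R_c(Z)\le R_c^\varepsilon+\delta$ for all $c$, then $\mathrm{Adv}(Z)\ge ke-k^2\delta/\kappa$.

Take $e=1/k$ and $G=G_X$. As we accept $x_0,x_1,\dots$ in turn, the gap oscillates between $1/k$ and $-1/k$. So (5) never exceeds $1/k$. For even $k$ the base rates are equal, and (1) is vacuous. Yet Proposition 4.1 with $\delta=0$ shows that every representation meeting $G$ has advantage $1$.

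### 4.2 Inputs That Determine Neither Variable (Q2)

**Proposition 4.2.** There is a distribution on nine inputs, and representations $Z_1,Z_2$ with a common gain curve $G$, such that no representation meeting $G$ satisfies $L_Z\le\min(L_{Z_1},L_{Z_2})$.

Without the hypothesis, then, the best representation can depend on the adversary.

## 5 Related Work

**Attribute Obfuscation** The framework and inequality (1) come from [1]. For noiseless classification, Zhao et al. [9] compute extreme points and an inner bound for the region of pairs $(I(Y;Z),I(A;Z))$. Kozdoba, Perets and Mannor [5] compute the front of one concave loss against total variation when the encoder sees $A$. They allow any finite label set, whereas our labels are binary. Theorem 3.1 instead handles arbitrary simultaneous requirements on both curves, and shows that the optimal encoder need not depend on the measure of leakage.

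**Private Information Design** He, Sandomirskiy and Tamuz [10] and Strack and Yang [11] characterize optimal signals at zero leakage. When $M^*$ is a straight line, (3) is the quantile signal of [11]. Wang et al. [12] find a most informative signal under a likelihood-ratio constraint, when the encoder sees both a binary target and a binary secret. Theorem 3.2 is an analogue for the advantage that needs no access to the secret. Xu and Zhao [13] describe the undominated signals under general privacy constraints by a two-stage disclosure, which leaves an optimization for each decision problem. These works fix the leakage and maximize information. Reversing the two roles is what yields a universal optimum under label noise.

**Algorithmic Fairness** Single-classifier frontiers are derived in [3, 4]. Under exact demographic parity with access to $A$, one score serves all costs [14]. This is the case $\varepsilon=0$ of Theorem 3.3. Divol and Gaucher [15] show that this can fail without access to $A$, because optimal decision sets need not be nested. Proposition 4.2 is in the same spirit. Cui et al. [16] merge two group rankings along a path for fair ranking.

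**Majorization** Lemma 3.2 adapts the least-majorized property of taut strings [6, 7]. Our argument for noiseless labels follows Fujishige's minimum-norm principle for polymatroids [17].

## 6 Conclusion

When the input determines the attribute or the target, every requirement on the vendor's ROC curve has a least-leaking representation, and a taut string gives its leakage. This turns the bound of [1] into a necessary and sufficient condition covering all losses and all adversaries. It also gives the exact worst-case price of sharing one representation across costs. When the input determines neither variable we have only the lower bound. Larger alphabets and estimation from samples are not treated here.

## Broader Impact

Inequality (4) lets an auditor show that a proposed accuracy requirement forces leakage. The matching guarantees assume a known distribution and an adversary without side information. The encoder (3) uses the sensitive attribute, which some applications forbid.

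# Appendix

## A Technical Tools

We use two standard facts about $[0,1]$-valued random variables.

**Lemma A.1 (Ranks and the Neyman–Pearson lemma).** Ranking $W$ in decreasing order, with ties broken by an independent uniform variable, gives a uniform variable $T$ with $W=q(T)$ almost surely, for some nonincreasing $q:[0,1]\to[0,1]$. Among $[0,1]$-valued $h$ with $\mathbb Eh=r$, the choice $h=\mathbf 1\{T\le r\}$ maximizes $\mathbb E[hW]$. The maximum is

$$\int_0^rq=\min_{c\in[0,1]}\{cr+\mathbb E(W-c)_+\}.$$

**Lemma A.2 (Convex order).** Suppose $\mathbb EW=\mathbb EW'$. Then $\mathbb E(W-t)_+\le\mathbb E(W'-t)_+$ for all $t\in[0,1]$ if and only if $\mathbb E\psi(W)\le\mathbb E\psi(W')$ for all continuous convex $\psi$.

## B Missing Proofs

### Proof of Proposition 2.1

The risk of a test is $(1-c)p-\mathbb E[h(Y-c)]$. Also

$$\max_r\{G_Z(r)-cr\}=\max_h\mathbb E[h(Y-c)]=\mathbb E(\eta_Z-c)_+ .$$

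Together with Lemma A.2 this gives (a). For (b), use $\mathrm{gap}(1-h)=-\mathrm{gap}(h)$, the identity $\mathbb E|A-h|=\pi_1-2\mathbb E[h(A-\frac12)]$, and Lemma A.2. ∎

### Proof of Lemma 3.1

Let $T$ be the rank of $\eta_Z$, and put $M(r)=\Pr(A=1,T\le r)$. This is a path. The test $\Pr(T\le r\mid X)$ has rate $r$ and gain $G_Z(r)\ge G(r)$, so $M$ is admissible. Since $M'(T)=\Pr(A=1\mid T)=\mathbb E[\alpha_Z\mid T]$, Jensen's inequality gives the first claim.

For any admissible $M$,

$$\ell(r_i')-u(r_i)-t(r_i'-r_i)\le\int_{r_i}^{r_i'}(M'-t)\,dr.\tag{6}$$

Summing over the non-overlapping intervals gives the second claim. ∎

### Proof of Lemma 3.2

**Finitely many gates.** Let $F=\{0=\rho_0<\dots<\rho_n=1\}$. Choose $m_i\in[\ell(\rho_i),u(\rho_i)]$ to minimize

$$\sum_{i=1}^n\frac{(m_i-m_{i-1})^2}{\rho_i-\rho_{i-1}}.$$

Let $M_F$ be the linear interpolant, with slope $\theta_i$ on $[\rho_{i-1},\rho_i]$. For $0<i<n$, the derivative of the objective in $m_i$ is $2(\theta_i-\theta_{i+1})$. Hence

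$$\theta_i>\theta_{i+1}\Rightarrow m_i=\ell(\rho_i),\qquad \theta_i<\theta_{i+1}\Rightarrow m_i=u(\rho_i).\tag{7}$$

Consider a maximal run of segments with slope greater than $t$. By (7), and because the two end gates are points, $M_F$ equals $u$ at the left end of the run and $\ell$ at its right end. Summing over the runs gives

$$\int_0^1(M_F'-t)_+\,dr\le V_G(t).\tag{8}$$

Lemma 3.1 with $Z=X$ shows that $V_G(1)\le0$ and $V_G(0)\le\pi_1=\int_0^1M_F'$. So (8) forces $0\le M_F'\le1$, and $M_F$ is a path.

**All gates.** Let $C_F$ be the set of paths that pass through the gates in $F$ and satisfy (8) for every $t\in[0,1]$. It contains $M_F$.

The paths form a compact set in the uniform norm. The quantity $\int(M'-t)_+$ is the positive variation of $M(r)-tr$. It is a supremum of continuous functionals of $M$, so it is lower semicontinuous. Thus $C_F$ is compact.

Since $C_{F\cup F'}\subseteq C_F\cap C_{F'}$, some path $M^*$ lies in every $C_F$. It is admissible, and Lemma 3.1 turns (8) into an equality for $M^*$.

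By Lemmas 3.1 and A.2, an admissible path with this equality minimizes $\int\sqrt{1+M'^2}$ over the convex set of admissible paths. Strict convexity gives uniqueness. ∎

### Proof of Theorem 3.1

Part (a) is Lemma 3.1. We prove (b) separately in the two settings.

**Case 1: $X$ determines $A$.** Apply Lemma A.1 within each group. This gives a rank $S$, uniform conditionally on $A$, with $\eta_X=q_A(S)$. Put $Q_a(s)=\int_0^sq_a$. A test with acceptance rates $s_0,s_1$ in the two groups satisfies

$$\mathbb E[hY]\le\pi_0Q_0(s_0)+\pi_1Q_1(s_1),\tag{9}$$

with equality for $\mathbf 1\{S\le s_A\}$.

Define $Z^*$ by (3). Each $s_a(\cdot)$ is continuous and nondecreasing from $0$ to $1$, so $\{Z^*\le r\}=\{S\le s_A(r)\}$. Therefore

$$\Pr(Z^*\le r)=r,\qquad\Pr(A=1,Z^*\le r)=M^*(r).$$

It follows that $\alpha_{Z^*}=(M^*)'(Z^*)$, and Lemma 3.2 gives $L_{Z^*}=V_G$.

Since $M^*(r)$ lies in the gate at $r$, some test with group rates $s_0(r),s_1(r)$ has gain at least $G(r)$. By (9), so does $\mathbf 1\{Z^*\le r\}$. Hence $Z^*$ meets $G$.

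Randomness is used only to break ties on the countably many sets $\{A=a,\eta_X=v\}$ of positive probability. If $X$ has no atoms, each such set carries a function of $X$ that is conditionally uniform, and this function can break the ties.

**Case 2: $X$ determines $Y$.**

*Step 1: a family of representations that meet $G$.* Let $\hat G(r)=\max\{G(r),pr\}$, and let $\bar G$ be its least concave majorant. Then

$$pr\le\bar G(r)\le G_X(r)\le\min(r,p).$$

So $\bar G$ runs continuously from $0$ to $p$, with nonincreasing derivative in $[0,1]$. Define measures on $[0,1]$ by

$$\mu_1=\bar G'\,dr,\qquad\mu_0=(1-\bar G')\,dr,\qquad\nu_y=\Pr(\alpha_X\in\cdot\,,\,Y=y).$$

Given couplings $\gamma_y$ of $\nu_y$ and $\mu_y$, draw $Z$ from $\gamma_Y(\cdot\mid\alpha_X)$. This is a representation because $X$ determines $Y$. It is uniform and has $\Pr(Y=1,Z\le r)=\bar G(r)$, so it meets $G$. Its posterior is $\alpha_Z=w(Z)$, where $w:[0,1]\to[0,1]$ is defined by

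$$\int\varphi\,w\,dr=\sum_y\int\alpha\,\varphi(r)\,d\gamma_y(\alpha,r)\quad\text{for all bounded Borel }\varphi.\tag{10}$$

The set $\mathcal W$ of these functions $w$ is nonempty and convex. It is also closed in $L^2$: pass to a weakly convergent subsequence of couplings and use (10) with continuous $\varphi$. Let $w$ now denote the element of $\mathcal W$ of least norm, with couplings $\gamma_y$ and representation $Z^*$.

*Step 2: the minimizer is sorted.* Every $\tilde w\in\mathcal W$ satisfies $\int w\tilde w\ge\int w^2$. By (10), each $\gamma_y$ therefore minimizes, over couplings $\gamma$ of $\nu_y$ and $\mu_y$,

$$\int\alpha\,w(r)\,d\gamma=\int_0^1\Big(\int\alpha\,\mathbf 1_{B_t}(r)\,d\gamma\Big)dt,\qquad B_t=\{w>t\}.$$

Define

$$\Gamma_y(x)=\min\Big\{\int\alpha\,\varphi(\alpha)\,d\nu_y:\ 0\le\varphi\le1,\ \int\varphi\,d\nu_y=x\Big\}.$$

This function is convex and 1-Lipschitz. For every coupling, the inner integral above is at least $\Gamma_y(\mu_y(B_t))$. The coupling that orders $\alpha$ and $w(r)$ oppositely gives equality for all $t$. So $\gamma_y$ gives equality for almost all $t$.

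Put $\Theta_t(r,v)=\Gamma_1(v)+\Gamma_0(r-v)-tr$. We have shown that

$$L_{Z^*}(t)=\int_{B_t}(w-t)\,dr=\Theta_t\big(|B_t|,\mu_1(B_t)\big)\quad\text{for almost all }t.$$

By the definition of $\Gamma_y$, every test $h$ on $X$ also satisfies

$$\Theta_t(\mathbb Eh,\mathbb E[hY])\le\mathbb E[h(A-t)].\tag{11}$$

*Step 3: reduction to the specification.* Since $\bar G'$ is nonincreasing, the point $(r,v)=(|B_t|,\mu_1(B_t))$ satisfies $p-\bar G(1-r)\le v\le\bar G(r)$. It therefore lies in the closed convex hull of the graph of $\hat G$ and its image under $(r,v)\mapsto(1-r,p-v)$. As $\Theta_t$ is convex and continuous,

$$L_{Z^*}(t)\le\sup_r\max\big\{\Theta_t(r,\hat G(r)),\ \Theta_t(1-r,p-\hat G(r))\big\}.\tag{12}$$

Both sides are 1-Lipschitz in $t$, so (12) holds for every $t$.

*Step 4: comparison with the taut string.* Fix $r$ and $t$, and let $N(r)=M^*(r)-tr$. By Lemma 3.2, each of $0$, $N(r)$, $N(1)$ and $N(1)-N(r)$ is at most $V_G(t)$.

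Admissibility gives a test with rate $r$, gain at least $G(r)$, and $\mathbb E[hA]=M^*(r)$. The constant test $r$ has gain $pr$. Some mixture $\tilde h$ of these two tests has gain exactly $\hat G(r)$. Then:

- $\mathbb E[\tilde h(A-t)]$ is a convex combination of $N(r)$ and $rN(1)$.
- $\mathbb E[(1-\tilde h)(A-t)]$ is a convex combination of $N(1)-N(r)$ and $(1-r)N(1)$.

Both are at most $V_G(t)$. By (11) and (12), $L_{Z^*}\le V_G$, and part (a) gives equality. ∎

### Proof of Corollary 3.1

The advantage and the guessing error follow from Theorem 3.1 and Proposition 2.1, at $t=\pi_1$ and $t=\frac12$. For the entropy, let $T$ be uniform. By Lemma 3.2, $V_G(t)=\mathbb E((M^*)'(T)-t)_+$. Apply Lemma A.2 to $(M^*)'(T)$ and $\alpha_Z$ with $\psi=-H_2$. For $Z^*$ the lemma applies in both directions. ∎

### Proof of Theorem 3.2

For any distribution, define

$$G^\varepsilon(r)=\max\{\mathbb E[hY]:\ h\text{ a test on }X,\ \mathbb Eh=r,\ |\mathrm{gap}(h)|\le\varepsilon\}.$$

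Constant tests show that $G^\varepsilon(r)\ge pr$. Every $Z'$ with $\mathrm{Adv}(Z')\le\varepsilon$ has $G_{Z'}\le G^\varepsilon$. Conversely, the output bit of a test $h$ is a representation with advantage $|\mathrm{gap}(h)|$. Hence

$$R_c^\varepsilon=(1-c)p-\max_r\{G^\varepsilon(r)-cr\}.\tag{13}$$

Now apply Case 2 above with $G=\hat G=G^\varepsilon$. If $h$ attains $G^\varepsilon(r)$, then (11), applied to $h$ and $1-h$ at $t=\pi_1$, bounds both terms in (12) by $\kappa\varepsilon$. Thus $\mathrm{Adv}(Z^*)\le\varepsilon$ and $G_{Z^*}\ge G^\varepsilon$. ∎

### Proof of Theorem 3.3

Sharpness is trivial if $\Psi=0$. Otherwise it follows from Proposition 4.1, with a maximizing $k\ge1$ and $e=\min(\varepsilon,1/k)$.

For the upper bound take $G=G^\varepsilon-\delta$. By (13) and Proposition 2.1, a representation meeting $G$ has the required risks. By Theorem 3.1 it suffices to show $V_G(\pi_1)\le\kappa\Psi$.

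Each sum in (2) involves only a finite set $F$ of gates, to which we add $0$ and $1$. As in (6), the sum at $t=\pi_1$ is at most $\int(M_F'-\pi_1)_+$. So it suffices to bound by $\Psi$ the positive variation of

$$g(r)=\big(M_F(r)-\pi_1r\big)/\kappa .$$

The group rates along $M_F$ are $s_1(r)=r+\pi_0g(r)$ and $s_0(r)=r-\pi_1g(r)$. Both are nondecreasing from $0$ to $1$.

*Step 1: turning points.* Assume $g\not\equiv0$. Ignore the flat segments of $g$, and group the others into maximal blocks whose slopes have the same sign. Since $g(0)=g(1)=0$, there are $k+1\ge2$ blocks. For $j\le k$, let $\tau_j$ be the right end of block $j$ and let $\sigma_j$ be its sign. The signs alternate. The positive variation of $g$ is half its total variation, which is

$$\sum_{j=1}^k\sigma_jg(\tau_j).\tag{14}$$

*Step 2: the specification is tight at each turning point.* By (9), the best gain at rate $r$ and gap $z$ is

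$$\Phi_r(z)=\pi_1Q_1(r+\pi_0z)+\pi_0Q_0(r-\pi_1z).$$

It is concave and continuous on the interval $D_r\ni0$ where both arguments lie in $[0,1]$. Moreover,

$$[g^-(r),g^+(r)]=\{z\in D_r:\Phi_r(z)\ge G(r)\}.$$

Suppose $\sigma_j=1$. The slope drops at $\tau_j$, so $g(\tau_j)=g^-(\tau_j)$ by (7). We have $s_1(\tau_j)>0$ because $g$ increases just before $\tau_j$. We have $s_0(\tau_j)<1$ because $g$ decreases on a later segment. So $g(\tau_j)$ is not the left end of $D_{\tau_j}$, and continuity gives

$$\Phi_{\tau_j}(g(\tau_j))=G^\varepsilon(\tau_j)-\delta.\tag{15}$$

If $\sigma_j=-1$, the symmetric argument gives $g(\tau_j)=g^+(\tau_j)$ and again (15).

*Step 3: the benchmark gaps.* Let $g^0(r)$ be the gap of the test that accepts the top fraction $r$ of the population, ranked by $\eta_X$. It maximizes $\Phi_r$. Let $z(r)$ be $g^0(r)$ clipped to $[-\varepsilon,\varepsilon]$. By concavity, $\Phi_r(z(r))=G^\varepsilon(r)$, so $z(r)\in[g^-(r),g^+(r)]$.

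The function $g^0$ is a difference of two nondecreasing functions running from $0$ to $1$. Its total variation is thus at most $2$, and clipping does not increase it. Since $z(0)=z(1)=0$ and the signs alternate,

$$\sum_{j=1}^k\sigma_jz(\tau_j)\le\min(k\varepsilon,1).\tag{16}$$

*Step 4: the saving at each turning point.* Put

$$d_j=\sigma_j\big(z(\tau_j)-g(\tau_j)\big)\ge0,\qquad\omega_j=\sigma_j\big[q_1(s_1(\tau_j))-q_0(s_0(\tau_j))\big].$$

Since $Q_a(s')-Q_a(s)\le q_a(s)(s'-s)$ for all $s,s'$, equation (15) gives

$$\delta=\Phi_{\tau_j}(z(\tau_j))-\Phi_{\tau_j}(g(\tau_j))\le\kappa\,\omega_jd_j .$$

Hence $\omega_j>0$ and $d_j\ge\delta/(\kappa\omega_j)$.

The number $\omega_j$ is the length of the interval between $q_0(s_0(\tau_j))$ and $q_1(s_1(\tau_j))$. Because the signs alternate, the lower end of interval $j$ and the upper end of interval $j+1$ come from the same group $a$. The function $q_a\circ s_a$ is nonincreasing, so interval $j+1$ lies below interval $j$. All the intervals lie in $[0,1]$, so $\sum_j\omega_j\le1$. The Cauchy–Schwarz inequality now gives

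$$\sum_{j=1}^kd_j\ge\frac\delta\kappa\sum_{j=1}^k\frac1{\omega_j}\ge\frac{k^2\delta}\kappa .$$

Subtracting this from (16) bounds (14) by $\min(k\varepsilon,1)-k^2\delta/\kappa\le\Psi$. ∎

### Proof of Proposition 4.1

For $j=1,\dots,k$, let $a$ be the group of $x_{j-1}$, and put

$$\sigma_j=(-1)^{j-1},\qquad c_j=\eta_X(x_{j-1})-\frac{\pi_{1-a}}k=\eta_X(x_j)+\frac{\pi_a}k .$$

The Bayes rule $b_j$ at cost $c_j$ accepts exactly $x_0,\dots,x_{j-1}$, and its gap is $\sigma_je$. Since $e\le\varepsilon$, its risk is $R^\varepsilon_{c_j}$. The excess risk of any test $h$ on $X$ is

$$\begin{aligned}
\mathbb E\big[|\eta_X-c_j|\,|h-b_j|\big]
&\ge\frac\kappa k\Big(\mathbb E[(b_j-h)_+\mid A=a]+\mathbb E[(h-b_j)_+\mid A=1-a]\Big)\\
&\ge\frac\kappa k\big(e-\sigma_j\,\mathrm{gap}(h)\big).
\end{aligned}$$

The test $h_j=\mathbf 1\{\eta_Z>c_j\}$ attains $R_{c_j}(Z)$, so $\sigma_j\,\mathrm{gap}(h_j)\ge e-k\delta/\kappa$.

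These tests are nested: $h_1\le\dots\le h_k$. Hence $\sum_j\sigma_jh_j$ takes values in $\{0,\sigma_k\}$, so up to sign it is a test on $Z$. Therefore

$$\mathrm{Adv}(Z)\ge\sum_{j=1}^k\sigma_j\,\mathrm{gap}(h_j)\ge ke-k^2\delta/\kappa.\qquad∎$$

### Proof of Proposition 4.2

Take nine distinct, equally likely inputs, carrying the following pairs $(a,y)$:

$$(2,1),\ (2,1),\ (-3,-1),\ (-1,-1),\ (-5,-5),\ \text{and four copies of }o=(0,0).$$

Given $X$, let $A$ and $Y$ be independent, with $\alpha_X=\frac12+\frac a{10}$ and $\eta_X=\frac12+\frac y{10}$. Let $Z_1$ and $Z_2$ report the cell of $X$ in the following partitions.

| | First cell | Second cell | Third cell | Sums of $a$ | Sums of $y$ |
|---|---|---|---|---|---|
| $Z_1$ | $(2,1),o,o$ | $(-3,-1),o,o$ | $(2,1),(-1,-1),(-5,-5)$ | $2,-3,-4$ | $1,-1,-5$ |
| $Z_2$ | $(2,1),(2,1),(-3,-1)$ | $(-1,-1),o,o$ | $(-5,-5),o,o$ | $1,-1,-5$ | $1,-1,-5$ |

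The sums of $y$ agree, so $Z_1$ and $Z_2$ have the same gain curve $G$.

Suppose $Z$ meets $G$ and $L_Z\le\min(L_{Z_1},L_{Z_2})$. By Lemma A.2, $\alpha_Z$ is almost surely at least the smallest value of $\alpha_{Z_1}$ and at most the largest value of $\alpha_{Z_2}$. That is,

$$\tfrac12-\tfrac4{30}\le\alpha_Z\le\tfrac12+\tfrac1{30}.$$

Let $h$ and $h'$ be the tests on $X$ induced by the top and bottom thirds of the ranking by $\eta_Z$. Then $h+h'\le1$. With sums over the nine inputs, meeting $G$ gives $\sum hy\ge1$ and $\sum h'y\le-5$. The bounds on $\alpha_Z$ give $\sum ha\le1$ and $\sum h'a\ge-4$. Hence

$$\sum h\,(a-3y)+\sum h'\,(y-a)\le-3.$$

But $a-3y$ and $y-a$ both equal $-1$ on the two inputs carrying $(2,1)$, and both are nonnegative on the other seven. Since $h+h'\le1$, the left side is at least $-2$, a contradiction. ∎
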